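\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{A Short Proof of Order Determination\\ in Large Dimensional Dynamic Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $R_t=\sum_{i=0}^q\Lambda_if_{t-i}+e_t$ be an $n$-dimensional dynamic factor model with $k$ factors and $q$ lags. Let $\Phi_n(\tau)$ be its symmetrized sample autocovariance matrix at lag $\tau$, with sample size $T$ and $n/T\to c>0$. Bai, Wang, Xue and Harding (2015) recover $k$ and $q$ from a determinantal equation for the outlying eigenvalues of $\Phi_n(\tau)$. We give a short proof of their result, with one factor $1/2$ corrected. It treats all lags together by deleting one component series at a time, and it counts the outliers by the inertia of a matrix of order $k(q+1)$. It gives existence and multiplicities, and it allows the loadings to diverge. The limiting spectrum and the extreme eigenvalues of the noise part, which the original derivation quotes from earlier papers, are derived along the way.
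\end{abstract}

\section{Introduction}

Write $\lambda_1(B)\ge\lambda_2(B)\ge\cdots$ for the eigenvalues of a Hermitian matrix $B$. The uniform distribution on them is the empirical spectral distribution (ESD) of $B$, and a weak limit of ESDs is a limiting spectral distribution (LSD). We study the model
\[
R_t=\sum_{i=0}^q\Lambda_if_{t-i}+e_t,\qquad e_t=(\varepsilon_{1t},\dots,\varepsilon_{nt})',
\]
with $n\times k$ loading matrices $\Lambda_i$, through the matrices
\[
\Phi_n(\tau)=\frac1{2T}\sum_{t=1}^T(R_tR_{t+\tau}^*+R_{t+\tau}R_t^*),\qquad
M_n(\tau)=\frac1{2T}\sum_{t=1}^T(e_te_{t+\tau}^*+e_{t+\tau}e_t^*).
\]
Put $r=k(q+1)$ and $\Lambda=(\Lambda_0,\dots,\Lambda_q)$. Let $F$ be the LSD of $M_n(\tau)$, let $m(z)=\int(t-z)^{-1}F(dt)$, and let $d$ be the right end of the support of $F$. For $\tau=0$, $F$ is the law of Mar\v{c}enko and Pastur (1967). For $\tau\ge1$ it is the law found by Jin et al.\ (2014), which has support $[-d,d]$ and does not depend on $\tau$.

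Bai, Wang, Xue and Harding (2015), cited below as BWXH, estimate $k(q+1)$ by the number of outliers of $\Phi_n(0)$. They then find $q$ from the change in the number of outliers between $\tau=q$ and $\tau=q+1$. Their main result is not displayed as a theorem. It consists of the equations for the limits of the outliers, numbered (4.8) and (5.3) there, and of the resulting counts.

To state it, write $\langle\cdot\rangle$ for the average over $\theta\in[0,2\pi]$. For $w$ continuous on $[-1,1]$ and real $|x|>d$, define the $r\times r$ matrices
\begin{equation}\label{D}
\cT[w]=\Big(\big\langle w(\cos\tau\theta)\cos((a-b)\theta)\big\rangle\Big)_{a,b=0}^q\otimes I_k,
\qquad
D(x)=\cT\Big[\frac{t}{1+cm(x)t}\Big]+\frac{P}{m(x)},
\end{equation}
with $P$ as in (c) below. The existence of $F$ and the bound $|cm(x)|<1$ are part of the proof. Let $\nu_+(B)$ and $\nu_-(B)$ be the numbers of positive and negative eigenvalues of $B$.

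\begin{theorem}\label{main}
Assume:
\begin{itemize}
\item[(a)] $\{\varepsilon_{it}\}$ is an array of i.i.d.\ real or complex variables with mean $0$, variance $1$ and finite fourth moment.
\item[(b)] The $f_t$ are i.i.d.\ with mean $0$ and covariance $I_k$, and are independent of the noise.
\item[(c)] $\Lambda$ is nonrandom of rank $r$, and $(\Lambda^*\Lambda)^{-1}\to P$.
\item[(d)] $k$, $q$ and $\tau\ge0$ are fixed, and $n/T\to c>0$.
\end{itemize}
Then the following hold with probability $1$.
\begin{itemize}
\item[(i)] Let $\det D(x)\ne0$. For all large $n$, $\Phi_n(\tau)$ has exactly $\nu_+(D(x))$ eigenvalues above $x$ if $x>d$, and exactly $\nu_-(D(x))$ eigenvalues below $x$ if $x<-d$.
\item[(ii)] For every fixed $j$,
\[
\lambda_j(\Phi_n(\tau))\to\ell_j:=\sup\big(\{d\}\cup\{x>d:\lambda_j(D(x))>0\}\big),
\]
where $\ell_j=d$ for $j>r$. If $\tau\ge1$, the same holds with $-\Phi_n(\tau)$ and $-D(-x)$ in place of $\Phi_n(\tau)$ and $D(x)$.
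\item[(iii)] If $P$ is invertible, these limits are finite. Those outside $[-d,d]$ are exactly the solutions of
\begin{equation}\label{det}
\det D(\ell)=0,
\end{equation}
each repeated $\dim\ker D(\ell)$ times.
\end{itemize}
\end{theorem}

The setting of BWXH is $\Lambda^*\Lambda\to Q=P^{-1}$. Equation \eqref{det} is their equation when $\tau=0$ or $\tau>q$. For $1\le\tau\le q$ it corrects a factor $1/2$, as explained in Remark \ref{half}. The case $P=0$ of strong factors, which they reach by formally putting $Q^{-1}=0$, is included.

The only earlier derivation for $\tau\ge1$ that we know of is that of BWXH. It deletes one time point at a time. Each time point interacts with two neighbours, so every deletion starts a recursion, and the limit has to be assembled from five separate sums. It also relies on Jin et al.\ (2014) for the LSD and on the sixty-page paper of Wang et al.\ (2015) for $\|M_n(\tau)\|\to d$. We use instead the fact that the $n$ component series of the noise are i.i.d. Deleting one series gives all the resolvent limits from a single identity, and adding the series one by one gives the limit of the norm. Neither of those two papers, nor any lemma proved in BWXH, is needed.

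Several ideas are borrowed. Writing $M_n(\tau)$ as $YAY^*$ with a band matrix $A$ is due to Bai and Wang (2015), who used it for the LSD. The reduction of an outlier problem to a $2r\times2r$ matrix follows Benaych-Georges and Nadakuditi (2012) and Chapon et al.\ (2014). Li, Wang and Yao (2017) solve the related outlier problem for singular values of the unsymmetrized autocovariance matrix. Leave-one-out analysis of bilinear forms of resolvents appears in Bai, Miao and Pan (2007) and Hachem et al.\ (2013), and a reduction to entries satisfying a Poincar\'e inequality in Belinschi and Capitaine (2017). The norm bound adapts the barrier method of Batson, Spielman and Srivastava (2012) to an indefinite $A$. That method was randomized by Srivastava and Vershynin (2013) and made sharp for $A=I$ by Chafa\"i and Tikhomirov (2018). Choosing the barrier by optimization is in the spirit of Allen-Zhu, Liao and Orecchia (2015).

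Section 2 lists the standard facts that we quote, and Section 3 replaces the noise by a smoother one. Theorem \ref{main} is proved in Section 4. Sections 5 and 6 apply it to the estimation of $k(q+1)$ and of $q$. Two lemmas on the noise are proved in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $K$ denotes constants that do not depend on $n$.

\section{Some known results}

Apart from the strong law of large numbers, Vitali's theorem and Weyl's inequalities, we quote four classical facts.

\begin{lemma}[Yin, Bai and Krishnaiah (1988); Theorem 5.8 of Bai and Silverstein (2010)]\label{YBK}
Let $X$ be the $n\times N$ corner of an infinite array of i.i.d.\ complex variables with mean $0$, variance $v^2$ and finite fourth moment. If $n/N\to c>0$, then $N^{-1/2}\|X\|\to v(1+\sqrt c)$ a.s.
\end{lemma}

\begin{lemma}[Gaussian Poincar\'e inequality in $L^p$; Pisier (1986)]\label{Poin}
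Let $\xi$ be a standard Gaussian vector and let $g$ be a locally Lipschitz function of polynomial growth. For $p\ge2$,
$\E|g(\xi)-\E g(\xi)|^p\le K_p\,\E\|\nabla g(\xi)\|^p$, where $K_p$ depends only on $p$.
\end{lemma}

\begin{lemma}[Lemma B.26 of Bai and Silverstein (2010)]\label{quad}
Let $X$ be a vector of i.i.d.\ entries with mean $0$, variance $1$ and finite moment of order $2p$, where $p\ge2$. For nonrandom $B$,
$\E|X^*BX-\tr B|^p\le K(\tr BB^*)^{p/2}$, where $K$ depends only on $p$ and that moment.
\end{lemma}

\begin{lemma}[Haynsworth (1968)]\label{Hay}
If $B=\begin{pmatrix}B_{11}&B_{12}\\B_{21}&B_{22}\end{pmatrix}$ is Hermitian and $B_{11}$ is invertible, then
$\nu_\pm(B)=\nu_\pm(B_{11})+\nu_\pm(B_{22}-B_{21}B_{11}^{-1}B_{12})$. The same holds with the indices $1$ and $2$ exchanged.
\end{lemma}

\section{Smoothing of variables}

Put $N=T+\tau$ and $Y=T^{-1/2}(e_1,\dots,e_N)$. Call a noise satisfying (a) \emph{smooth} if $\varepsilon_{it}=\psi(\xi_{it})$, where the $\xi_{it}$ are i.i.d.\ standard normal and $\psi:\mathbb R\to\mathbb C$ is Lipschitz. Smooth noise has moments of all orders. Call a sequence of nonrandom functions $Z_n$ of an $n\times N$ matrix \emph{tame} if
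\[
|Z_n(Y)-Z_n(\tilde Y)|\le K(1+\|Y\|+\|\tilde Y\|)^4\,\|Y-\tilde Y\|\qquad\text{for all }Y,\tilde Y.
\]

\begin{lemma}\label{smooth}
Let $Z_n$ be tame.
\begin{itemize}
\item[(1)] For smooth noise, every moment of $\|Y\|$ is bounded in $n$, and $\E|Z_n(Y)-\E Z_n(Y)|^4\le KT^{-2}$.
\item[(2)] If $Z_n(Y)\to0$ in probability for every smooth noise, then $Z_n(Y)\to0$ a.s.\ for every noise satisfying (a).
\end{itemize}
\end{lemma}

\begin{proof}
The map $(\xi_{it})\mapsto Y$ is $KT^{-1/2}$-Lipschitz from the Euclidean norm to the operator norm. By Lemma \ref{Poin}, $\|Y\|-\E\|Y\|\to0$ in every $L^p$, so $\E\|Y\|$ is bounded by Lemma \ref{YBK}. Applying Lemma \ref{Poin} to $Z_n(Y)$ now gives (1).

For smooth noise, (1) gives $Z_n-\E Z_n\to0$ a.s. Convergence in probability then forces $\E Z_n\to0$, and hence $Z_n\to0$ a.s.

For general noise only the law of the array matters, so we may take $\varepsilon_{it}=\psi_0(\xi_{it})$ with $\psi_0$ Borel. Lipschitz functions are dense in $L^2$ of the Gaussian measure. Given $\eta>0$, after centering and rescaling we therefore find a smooth noise $\psi(\xi_{it})$ with $\E|\psi(\xi_{11})-\psi_0(\xi_{11})|^2\le\eta^2$. Let $\tilde Y$ be its matrix. Lemma \ref{YBK}, applied to $Y$, $\tilde Y$ and $Y-\tilde Y$, gives $\limsup|Z_n(Y)-Z_n(\tilde Y)|\le K\eta$ a.s., with $K$ independent of $\eta$. Let $\eta\to0$.
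\end{proof}

\section{Counting the outliers}

Write $\Phi=\Phi_n(\tau)$ and $M=M_n(\tau)$. Let $V^*$ be the $r\times N$ matrix whose $t$th column is $T^{-1/2}(f_t',\dots,f_{t-q}')'$. Let $A=I_N$ if $\tau=0$. Otherwise let $A$ be the $N\times N$ matrix with entries $1/2$ at distance $\tau$ from the diagonal and $0$ elsewhere. Then $\|A\|\le1$ and
\begin{equation}\label{model}
M=YAY^*,\qquad \Phi=(Y+\Lambda V^*)A(Y+\Lambda V^*)^*.
\end{equation}

With probability $1$, for every $w$ continuous on $[-1,1]$,
\begin{equation}\label{toep}
N^{-1}\tr w(A)\to\langle w(\cos\tau\theta)\rangle,\qquad V^*w(A)V\to\cT[w].
\end{equation}
Indeed, if $w$ is a polynomial, $w(A)$ is the band matrix with entries $\langle w(\cos\tau\theta)\cos((t-u)\theta)\rangle$, apart from boundedly many bounded entries in two corners. The strong law gives $T^{-1}\sum_{t\le T}f_tf_{t+j}^*\to\delta_{j0}I_k$ and $\|f_t\|^2/t\to0$, so \eqref{toep} holds for polynomials. In particular $V^*V\to I_r$, and uniform approximation gives the general case. Nothing more about the law of the factors will be used.

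For the noise, put $G=(M-zI)^{-1}$ and
\[
\cG(z)=\begin{pmatrix}-zI_n&YA\\-Y^*&I_N\end{pmatrix}^{-1}
=\begin{pmatrix}G&-GYA\\Y^*G&I_N-Y^*GYA\end{pmatrix}.
\]
Also put
\[
\Pi(z)=\begin{pmatrix}m(z)I_n&0\\0&(I_N+cm(z)A)^{-1}\end{pmatrix},
\qquad
\gamma(s)=\Big\langle\frac{\cos\tau\theta}{1+s\cos\tau\theta}\Big\rangle\quad(|s|<1).
\]
The next two lemmas are proved in the Appendix. Their proofs use only that $A$ is Hermitian, that $\|A\|\le1$, and the first limit in \eqref{toep}. For $\tau\ge1$ they therefore apply to $-A$ as well, with the same $\gamma$.

\begin{lemma}\label{iso}
Let $\Im z>2+2c$. The equation
\begin{equation}\label{eqm}
m\,(\gamma(cm)-z)=1
\end{equation}
has exactly one solution $m=m(z)$ with $|m|\le1/\Im z$, and $n^{-1}\tr G\to m(z)$ a.s. Moreover, for nonrandom vectors $u_n,v_n$ of bounded norm,
\begin{equation}\label{isolaw}
u_n^*\big(\cG(z)-\Pi(z)\big)v_n\to0\quad\text{a.s.}
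\end{equation}
\end{lemma}

Since $\limsup\|M\|\le(1+\sqrt c)^2$ a.s., the ESD of $M$ thus converges a.s.\ to a nonrandom, compactly supported law $F$ with Stieltjes transform $m$. This law lives on $[0,\infty)$ if $\tau=0$. It is symmetric if $\tau\ge1$, because $-M$ has the same limit. In both cases its moments are nonnegative, so $|m(z)|\le|m(|z|)|$ for $|z|>d$.

By analytic continuation, \eqref{eqm} holds for all large $|z|$. On $(d,\infty)$ the function $m$ is negative and increasing, and \eqref{eqm} persists as $x$ decreases for as long as $cm(x)>-1$. It gives $\gamma(cm(x))=x+1/m(x)<x$, whereas $\gamma(s)\to\infty$ as $s\downarrow-1$. So the value $-1$ is never reached. Hence $|cm(z)|<1$, and \eqref{eqm} holds, throughout $|z|>d$.

\begin{lemma}\label{edge}
$\|M\|\to d$ a.s.
\end{lemma}

It follows that, a.s., for each $\eta>0$ the left side of \eqref{isolaw} is analytic and uniformly bounded on $|z|>d+\eta$ for large $n$. By Vitali's theorem, with probability $1$, \eqref{isolaw} holds simultaneously for all $|z|>d$.

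\begin{proof}[Proof of Theorem \ref{main}]
Put $Q_n=\Lambda^*\Lambda$, $U=\Lambda Q_n^{-1/2}$ and $W=(U,\;YAV)$. Let
\[
J=\begin{pmatrix}0&-Q_n^{-1/2}\\-Q_n^{-1/2}&V^*AV\end{pmatrix},
\quad\text{so that}\quad
-J^{-1}=\begin{pmatrix}Q_n^{1/2}V^*AVQ_n^{1/2}&Q_n^{1/2}\\Q_n^{1/2}&0\end{pmatrix}.
\]
Then \eqref{model} reads $\Phi=M-WJ^{-1}W^*$. As $J$ is invertible and has a zero diagonal block of order $r$, we have $\nu_\pm(J)=r$.

Let $x>d$. For large $n$, $M-xI$ is negative definite by Lemma \ref{edge}. Apply Lemma \ref{Hay} in both ways to $\begin{pmatrix}M-xI&W\\W^*&J\end{pmatrix}$. This gives
\begin{equation}\label{count}
r+\nu_+(\Phi-xI)=\nu_+(J-W^*GW),
\end{equation}
with $G$ evaluated at $x$. Conditionally on the factors, the columns of $U$, $V$ and $AV$ are nonrandom and bounded. Hence \eqref{isolaw} and \eqref{toep} yield
\begin{align*}
J-W^*GW&=\begin{pmatrix}-U^*GU&-Q_n^{-1/2}-U^*GYAV\\-Q_n^{-1/2}-V^*AY^*GU&V^*A(I-Y^*GYA)V\end{pmatrix}\\
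&\to\begin{pmatrix}-m(x)I_r&-P^{1/2}\\-P^{1/2}&\cT[t/(1+cm(x)t)]\end{pmatrix}.
\end{align*}
The first block of the limit is positive definite, and its Schur complement is $D(x)$. If $D(x)$ is invertible, so is the limit, and the right side of \eqref{count} equals $r+\nu_+(D(x))$ for large $n$. For $x<-d$ the matrix $M-xI$ is positive definite and $-m(x)<0$, so the same argument works with $\nu_-$. This proves (i).

On either half-line $m'>0$, and therefore
\[
D'(x)=-m'(x)\Big(c\,\cT\Big[\frac{t^2}{(1+cm(x)t)^2}\Big]+\frac P{m(x)^2}\Big)
\]
is negative definite, since a Toeplitz matrix with a.e.\ positive symbol is positive definite. Thus each $\lambda_j(D(x))$ is continuous and strictly decreasing, and $D(x)$ is singular at only finitely many points. At any other $x>d$, part (i) shows that eventually $\lambda_j(\Phi)>x$ if $x<\ell_j$, and $\lambda_j(\Phi)\le x$ if $x>\ell_j$. Also $\lambda_j(\Phi)\ge\lambda_{j+2r}(M)\to d$, because $\Phi-M$ has rank at most $2r$. So $\lambda_j(\Phi)\to\ell_j$. The left end is treated in the same way, which proves (ii).

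If $P$ is invertible, all eigenvalues of $D(x)$ and of $-D(-x)$ tend to $-\infty$ as $x\to\infty$, so the limits are finite. A point $\ell>d$ equals $\ell_j$ exactly when $\lambda_j(D(\ell))=0$, and likewise on the left. This gives (iii).
\end{proof}

\section{Estimation of $k(q+1)$}

Let $\alpha_1\ge\dots\ge\alpha_r$, with values in $(0,\infty]$, be the limits of the eigenvalues of $\Lambda^*\Lambda$. At lag $0$ the theorem gives the phase transition familiar from Baik and Silverstein (2006).

\begin{corollary}\label{lag0}
Almost surely, $\lambda_j(\Phi_n(0))\to(1+\alpha_j)(1+c/\alpha_j)$ if $j\le r$ and $\alpha_j>\sqrt c$. For every other fixed $j$ the limit is $(1+\sqrt c)^2$.
\end{corollary}

\begin{proof}
With $s=cm(x)$, equation \eqref{eqm} is the Mar\v{c}enko--Pastur equation $x=1/(1+s)-c/s$. As $x$ runs over $((1+\sqrt c)^2,\infty)$, $s$ increases from $-\sqrt c/(1+\sqrt c)$ to $0$. Now
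\[
\lambda_j(D(x))=\frac1{1+s}+\frac c{s\alpha_j}
\]
is positive exactly when $s<-c/(\alpha_j+c)$. Such values of $s$ occur if and only if $\alpha_j>\sqrt c$, and $s=-c/(\alpha_j+c)$ corresponds to $x=(1+\alpha_j)(1+c/\alpha_j)$.
\end{proof}

Suppose that $\alpha_r>\sqrt c$, and fix a threshold strictly between $(1+\sqrt c)^2$ and $(1+\alpha_r)(1+c/\alpha_r)$. Then the number $\hat r$ of eigenvalues of $\Phi_n(0)$ above the threshold equals $k(q+1)$ for all large $n$, a.s.

\begin{remark}
Corollary \ref{lag0} remains true if $\Lambda^*\Lambda$ tends to a singular matrix. Replace $\Lambda$ by $\Lambda+\eta U$, which changes $\Phi_n(0)$ by $O(\eta)$ in norm, and let $\eta\to0$.
\end{remark}

\section{Estimation of $q$}

Now let $\tau\ge1$. For real $|x|>d$ put
\[
s=cm(x),\qquad \rho=\sqrt{1-s^2},\qquad h=\rho(1+\rho),\qquad \beta=-\frac s{1+\rho}.
\]
As functions of $x$, $s$ and $\beta$ are odd and $h$ is even. The Poisson kernel expansion $(1+s\cos\theta)^{-1}=\rho^{-1}(1+2\sum_{p\ge1}\beta^p\cos p\theta)$ gives
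\[
\frac{\cos\theta}{1+s\cos\theta}=\frac1h\Big(-s+2\sum_{p\ge1}\beta^{p-1}\cos p\theta\Big).
\]
In particular $\gamma(s)=-s/h$, so $-1/m(x)=x+s/h$ by \eqref{eqm}. For $j\ge1$, let $H(j)$ be the $r\times r$ matrix whose $(a,b)$ block is $I_k$ if $|a-b|=j$ and $0$ otherwise. Then \eqref{D} becomes
\begin{equation}\label{explicit}
hD(x)=\sum_{p\ge1}\beta^{p-1}H(p\tau)-sI_r-(xh+s)P.
\end{equation}
For $\tau\ge q$ the sum reduces to $H(\tau)$. This matrix vanishes if $\tau>q$. If $\tau=q$, its eigenvalues are $1$, $-1$ and $0$, occurring $k$, $k$ and $k(q-1)$ times.

The next statement contains the six cases distinguished in BWXH.

\begin{corollary}\label{cases}
Let $\tau\ge\max(q,1)$, and suppose that $H(\tau)$ and $P$ commute. Denote their eigenvalues in a common eigenbasis by $a_j$ and $1/\alpha_j$, and put
\[
g_j(x)=s+(xh+s)/\alpha_j .
\]
The index $j$ contributes one outlier on the right if $a_j>g_j(d+)$, and one on the left if $a_j<-g_j(d+)$. There are no other outliers. Each converges a.s.\ to the solution of $g_j(\ell)=a_j$ on its side, or diverges if $\alpha_j=\infty$.
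\end{corollary}

\begin{proof}
The eigenvalues of $hD(x)$ are $a_j-g_j(x)$. The function $g_j=s-h/(m\alpha_j)$ is odd. It increases on $(d,\infty)$, since $s$ increases there and $h$ and $-1/m$ are positive and increasing. If $\alpha_j<\infty$, it tends to infinity. If $\alpha_j=\infty$, it stays in $(-1,0)$, so $a_j-g_j$ keeps its sign. Apply Theorem \ref{main}(ii).
\end{proof}

The counts that identify $q$ need no commutation.

\begin{corollary}\label{counts}
Fix $x>d$ and suppose that $\|P\|<cm(x)^2/h(x)$, which always holds if $P=0$. Almost surely, for all large $n$, the number of eigenvalues of $\Phi_n(\tau)$ outside $[-x,x]$ is
\[
2k(q+1)\ \text{ if }\tau>q,\qquad 2kq\ \text{ if }\tau=q\ge1,\qquad \text{at most }2kq\ \text{ if }1\le\tau<q.
\]
\end{corollary}

\begin{proof}
The last two terms of \eqref{explicit} add up to $C=|s|I-hP/|m|$, and $0<C<I$ by the hypothesis.

For $\tau\ge q$ we have $hD(x)=H(\tau)+C$ and $-hD(-x)=-H(\tau)+C$. Adding $C$ raises each ordered eigenvalue of $\pm H(\tau)$ by an amount in $(0,1)$. Both matrices are therefore invertible, with $r$ positive eigenvalues if $\tau>q$ and $r-k=kq$ if $\tau=q$. Apply Theorem \ref{main}(i).

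For $\tau<q$, consider the vectors whose block $0$ is $v\in\mathbb C^k$, whose block $\tau$ is $-v$, and whose other blocks vanish. On this $k$-dimensional space the quadratic form of $hD(x)$ is that of $C-I<0$. Hence $\lambda_{kq+1}(D(x))<0$, and so $\ell_{kq+1}<x$. For $-D(-x)$, take block $\tau$ equal to $v$. Apply Theorem \ref{main}(ii).
\end{proof}

Define $\hat q+1$ as the first lag $\tau\ge1$ at which this count equals $2\hat r$, and put $\hat k=\hat r/(\hat q+1)$. Under the conditions of Section 5 and Corollary \ref{counts}, $(\hat k,\hat q)=(k,q)$ for all large $n$, a.s. For $k=q=2$, Table 1 of BWXH shows $6,8,8,12,12,12$ outliers at lags $0,\dots,5$, in agreement with these results.

\begin{remark}\label{half}
After simplification, equation (5.3) of BWXH reads $\det(D(\ell)+\frac12H(\tau))=0$. Their $x_1$ is $(1+\rho)/2$. The extra term arises because $(2T)^{-1}\sum_j(F_jF_{j+\tau}^*+F_{j+\tau}F_j^*)$, which is our $V^*AV$, is there given the limit $H(\tau)$, while its mean is $\frac12H(\tau)$.

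The correction is necessary. For $q=2$, $\tau=1$ and $Q=\alpha I$, the printed equation has a root asymptotic to $\sqrt2\,\alpha$ as $\alpha\to\infty$. But \eqref{model} gives $\limsup\|\Phi\|\le(\sqrt\alpha+1+\sqrt c)^2$.

For $\tau=q$, their $g_j$ is ours divided by $1+h/2$. The sign of $g_j(d+)$ and their counts $2kq$ and $2k(q+1)$ are unaffected.
\end{remark}

\begin{remark}
BWXH also propose $n$-dependent adjustments of the thresholds and an iteration for an unknown noise variance. These are practical recipes, supported there by heuristics and simulation, and we make no claim about them.
\end{remark}

\appendix
\section{Some proofs}

\subsection{Proof of Lemma \ref{iso}}

If $|m|\le1/\Im z$ then $|cm|<1/2$, and $|\gamma'|\le4$ on that disc. Two solutions $m,\tilde m$ of \eqref{eqm} thus satisfy
\[
|m-\tilde m|=|m\tilde m|\,|\gamma(cm)-\gamma(c\tilde m)|\le4c(\Im z)^{-2}|m-\tilde m|,
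\]
and so coincide. Existence is shown below.

We have $\|G\|\le1/\Im z$ and $\|\cG\|\le K(1+\|Y\|)^2$. By the resolvent identity, $n^{-1}\tr G$ and the bilinear forms of $\cG$ in bounded vectors are tame. By Lemma \ref{smooth} we may assume that the noise is smooth, and it suffices to prove $\|\E\cG-\Pi\|\to0$.

The rows $y_1^*,\dots,y_n^*$ of $Y$ are i.i.d., with $\E y_i=0$, $\E y_iy_i^*=I/T$ and $\E|v^*y_i|^4\le K\|v\|^4/T^2$ for nonrandom $v$. In particular the $G_{ii}$ have a common law. With $m_n=\E G_{11}$, Lemma \ref{smooth}(1) gives
\begin{equation}\label{var}
\E|G_{ii}-m_n|^2\le K/T .
\end{equation}

\emph{Deleting a row.} Fix a unit vector $(a,b)\in\mathbb C^n\times\mathbb C^N$. Its image $(p,g)$ under $\cG$ is the solution of the linear system
\[
y_i^*Ag-zp_i=a_i\quad(1\le i\le n),\qquad g=b+\sum_{j=1}^np_jy_j .
\]
Delete the $i$th equation and the unknown $p_i$. Let $g_i\in\mathbb C^N$ be the second component of the solution of this smaller system, and let $L_i$ be the lower right block of its matrix $\cG$. Both are independent of $y_i$ and have norm at most $K(1+\|Y\|)^2$.

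The original solution solves the smaller system with $b+p_iy_i$ in place of $b$. Hence $g=g_i+p_iL_iy_i$, and the $i$th equation becomes
\[
p_i\,(y_i^*AL_iy_i-z)=a_i-y_i^*Ag_i=:\omega_i .
\]
The bracket does not depend on $(a,b)$. When $a$ is the $i$th coordinate vector and $b=0$, we have $g_i=0$ and $p_i=G_{ii}$, so the bracket equals $1/G_{ii}$. Therefore
\begin{equation}\label{key}
p_i=G_{ii}\,\omega_i .
\end{equation}

\emph{Taking expectations.} Put $\delta_i=|a_i|+T^{-1/2}$, so that $\sum\delta_i^2\le K$ and $\sum\delta_i\le K\sqrt T$. Independence gives $\E\omega_i=a_i$ and $\E|\omega_i|^4\le K\delta_i^4$. Since $\|g-g_i\|\le K|\omega_i|(1+\|Y\|)^3$, we also have $\E\|g-g_i\|\le K\delta_i$. By \eqref{var}, \eqref{key} and H\"older's inequality, for every unit vector $v$,
\begin{align*}
\E p_i&=m_na_i+O(\delta_i/\sqrt T),\\
\E(p_i\,v^*y_i)&=m_n\E(\omega_i\,v^*y_i)+O(\delta_i/T)
=-\frac{m_n}T\,v^*A\,\E g_i+O(\delta_i/T)\\
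&=-\frac{m_n}T\,v^*A\,\E g+O(\delta_i/T),
\end{align*}
uniformly in $i,a,b,v$. Take the Euclidean norm in the first relation and sum the second over $i$. We obtain
\[
\|\E p-m_na\|\le KT^{-1/2},\qquad
\Big\|\Big(I+\frac nTm_nA\Big)\E g-b\Big\|\le KT^{-1/2}.
\]
Since $|cm_n|<1/2$ and $n/T\to c$, this says that
\begin{equation}\label{mean}
\big\|\E\cG-\operatorname{diag}\big(m_nI_n,\,(I_N+cm_nA)^{-1}\big)\big\|\to0 .
\end{equation}

\emph{The limit of $m_n$.} The lower right block of $\cG$ has trace $N-\tr GM=N-n-z\tr G$. Take normalized traces of this block in \eqref{mean} and use \eqref{toep}. Every limit point $m$ of $m_n$ then satisfies
\[
1-c(1+zm)=\big\langle(1+cm\cos\tau\theta)^{-1}\big\rangle=1-cm\,\gamma(cm),
\]
which is \eqref{eqm}. As $|m_n|\le1/\Im z$, a solution exists, and $m_n\to m(z)$ by uniqueness. Together with \eqref{mean}, this proves the lemma. \qed

\subsection{Proof of Lemma \ref{edge}}

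Convergence of the ESD gives $\liminf\lambda_1(M)\ge d$. The function $(\lambda_1(M)-d)_+$ is tame. By Lemma \ref{smooth} it is therefore enough to show, for smooth noise and fixed $x>d$, that $\lambda_1(M)\le x$ with probability tending to $1$. The smallest eigenvalue is then handled by $M\ge0$ if $\tau=0$, and by passing to $-A$ if $\tau\ge1$.

Take $x_0\in(d,x)$, and put $\sigma=-cm(x_0)\in(0,1)$ and $\gamma_0=\gamma(-\sigma)$. By \eqref{eqm}, $\gamma_0+c/\sigma=x_0<x$. We can thus fix $\eta\in(0,1)$ so small that
\begin{equation}\label{budget}
\delta:=x-\gamma_0-\eta-\eta\log(2/\eta)>0,\qquad
\sigma-2\eta>\frac{(1+\eta)(c+\eta)}{\delta}.
\end{equation}
Constants may now depend on $\eta$, and $n$ is taken large.

\emph{The barrier.} Moving the zero eigenvalues of $A$ to $1/T$ changes $M$ by at most $\|Y\|^2/T$, so we may assume that $A$ is invertible. Let $\nu=\nu_-(A)$ and
\[
B_j=A^{-1}-\frac1x\sum_{i\le j}y_iy_i^*,\qquad 0\le j\le n .
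\]
The $\nu$ smallest eigenvalues of $B_j$ are at most $-1$. Call the next one $b_j$. Then $b_j\le b_0=1/\lambda_1(A)\in[1,2]$, since $\lambda_1(A)\to1$ by \eqref{toep}. Lemma \ref{Hay}, applied in both ways to $\begin{pmatrix}xI&Y\\Y^*&A^{-1}\end{pmatrix}$, gives $\nu_-(B_n)=\nu+\nu_-(xI-M)$. So it suffices to show that $b_n>0$.

Define
\[
\kappa_j(u)=\frac1T\tr(B_j-uI)^{-1},\qquad
\varphi(\kappa)=\eta e^{(\kappa-\gamma_0)/\eta},\qquad
\Psi_j=\max_{0\le u<b_j}\big\{u-\varphi(\kappa_j(u))\big\},
\]
with $\Psi_j=-\infty$ if $b_j\le0$. On $[0,b_j)$ we have $\kappa_j\ge-\nu/T\ge-2$, and the maximum is attained because $\kappa_j(u)\to\infty$ as $u\uparrow b_j$. By \eqref{toep}, $\kappa_0(\sigma)\to\gamma_0$, so $\Psi_0\ge\sigma-2\eta$. We show that $\Psi_j$ stays positive.

Suppose that $\Psi_{j-1}>0$. Let $u$ be the smallest maximizer, and put $S=(B_{j-1}-uI)^{-1}$ and $\kappa=T^{-1}\tr S$. These depend only on $y_1,\dots,y_{j-1}$. Since $0<\varphi(\kappa)<u<2$, the maximizer is interior, and
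\begin{equation}\label{crit}
\kappa\le\gamma_0+\eta\log(2/\eta),\qquad \varphi'(\kappa)\tr S^2=T .
\end{equation}
As $\kappa\ge-2$, the second relation gives $\tr S^2\le KT$. Put
\[
\zeta_j=\varphi'(\kappa)\,y_j^*S^2y_j=\frac{T\,y_j^*S^2y_j}{\tr S^2},
\]
and put $\zeta_j=1$ if $\Psi_{j-1}\le0$.

\emph{A likely event.} Given the earlier rows, $\zeta_j$ has mean $1$. By Lemma \ref{quad}, the conditional fourth moments of $\zeta_j-1$ and $y_j^*Sy_j-\kappa$ are at most $K$ and $KT^{-2}$, respectively. Use Chebyshev's inequality for the martingale $\sum(\zeta_j-1)$, and Markov's inequality with a union bound for the individual terms. With probability $1-O(1/T)$ we get
\begin{equation}\label{good}
\sum_{j\le n}\zeta_j\le(c+\eta)T,\quad\text{and}\quad
\zeta_j\le\sqrt T,\ \ y_j^*Sy_j\le\kappa+\eta\ \ \text{whenever }\Psi_{j-1}>0 .
\end{equation}

\emph{Adding a row.} Assume \eqref{good} and $\Psi_{j-1}>0$. Then $x-y_j^*Sy_j\ge\delta$ by \eqref{crit}. For $0\le t\le1$ it follows that
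\[
\det\big(B_{j-1}-uI-ty_jy_j^*/x\big)=\big(1-t\,y_j^*Sy_j/x\big)\det(B_{j-1}-uI)\ne0 .
\]
No eigenvalue crosses $u$ along this path, so $u<b_j$. By the Sherman--Morrison formula,
\[
0\le\kappa_j(u)-\kappa=\frac{y_j^*S^2y_j}{T(x-y_j^*Sy_j)}\le\frac{\zeta_j}{\varphi'(\kappa)\,\delta T}\le KT^{-1/2}.
\]
On so short an interval $\varphi'\le(1+\eta)\varphi'(\kappa)$. Using the same $u$ in the definition of $\Psi_j$, we find
\[
\Psi_j\ge\Psi_{j-1}-\frac{(1+\eta)\zeta_j}{\delta T}.
\]
By induction, \eqref{good} and \eqref{budget},
\[
\Psi_j\ge\sigma-2\eta-\frac{(1+\eta)(c+\eta)}\delta>0\qquad\text{for all }j\le n .
\]
In particular $b_n>0$, as required. \qed

\end{document}
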